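\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\DeclareMathOperator*{\Res}{Res}

\begin{document}

\title[Growth of the coefficients in the explicit response]{Growth of the coefficients in the explicit response of PID controlled time-delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The method of steps writes the response of a linear loop with one time delay, on its $n$th delay interval, as a finite sum of open-loop exponentials multiplied by polynomials. We ask how large the coefficients become. For a proper loop with integral action and no pole-zero cancellation, and every nontrivial response of this form with eventually zero setpoint, we find the exact exponential rate of the terms belonging to any set of open-loop poles. When these poles are simple, the rate of the coefficients is the larger of the rate of the response and $\kappa$, where $1/\kappa$ is the least modulus of a complex gain at which the \emph{delay-free} loop has a multiple pole. A stable loop can therefore have diverging coefficients: for a Ziegler--Nichols loop whose time constant is ten delays, they are of order $216^n/\sqrt n$. For a setpoint step and a simple integrator pole the rate is never below $1/16$, whatever the orders of plant and controller. A corresponding rate formula is proved for the impulse response of retarded equations with simple open-loop poles and several arbitrary delays.
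\end{abstract}

\maketitle

\section{Introduction}

A controller tuning is often judged by the transient that follows a change of setpoint. For a loop with time delay, Martelli \cite{M1} gave this transient in closed form, together with recursions that produce its coefficients one delay interval at a time, and applied it to tuning in \cite{M2}. Gulgonul \cite{Gu} has recently used the piecewise polynomial formula for the pure delay plant to minimize the settling time. Such a formula can be evaluated safely only if its terms are not much larger than their sum. We therefore ask: \emph{if the loop is stable, do the coefficients of the closed form decay with the response, and if not, what determines their size?}

The growth of the response itself is classical and is governed by the closed-loop poles \cite{BC,HV}. Kalm\'ar-Nagy \cite{KN} obtained stability information from the method of steps, and Fabi\~ao, Brito and St.Aubyn \cite{FBS} summed the steps of a first-order equation in a generating function. These works concern the solution and not the size of its separate terms. It is also familiar that a sum of exponentials suffers cancellation when two exponents are close \cite{MV}. The effect found here is different: the exponents stay fixed, and the loss grows exponentially with time. We know of no earlier study of it.

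Time is measured in units of the delay, and the product of the controller and process transfer functions is written as
\begin{equation}\label{eq:loop}
T_c(s)T_p(s)=e^{-s}\frac{B(s)}{A(s)} .
\end{equation}
Except in Section~\ref{sec:several} and Appendix~\ref{app:several}, we assume that $A$ and $B$ are real coprime polynomials with $\deg B\le\deg A=m$ and $A(0)=0$. This includes the PID controller $T_c(s)=K_p+K_i/s+K_ds$, but any rational controller with integral action is allowed. With $D=d/dt$, the controlled variable $y$ and the setpoint $f$ satisfy
\begin{equation}\label{eq:dde}
A(D)y(t)+B(D)y(t-1)=B(D)f(t-1).
\end{equation}
The solution given in \cite{M1} has the form
\begin{equation}\label{eq:form}
y(n-1+\theta)=\sum_{p}e^{r_p\theta}\sum_{i}G_{n,k,p,i}\,\theta^i ,
\qquad \tau_{k-1}<\theta<\tau_k ,
\end{equation}
where
\begin{itemize}
\item[-] $n\ge1$ is the number of the step and the sums are finite;
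\item[-] $0=\tau_0<\dots<\tau_q=1$ are fixed break points;
\item[-] $\mathcal R=\{r_p\}$ is the set of distinct roots of $A$, which we allow to be complex or multiple.
\end{itemize}

We take the setpoint to be eventually constant. Since $A(0)=0$, this constant can be subtracted from $y$ and $f$. Accordingly, a \emph{response} means a function of the form \eqref{eq:form} which is not eventually zero and which, for large $t$, satisfies \eqref{eq:dde} with $f=0$ in the sense of distributions.

The two \emph{step responses}, for a setpoint falling from $1$ to $0$, have $q=1$ and Laplace transform
\begin{equation}\label{eq:step}
\hat y(s)=\frac1s-\frac{N(s)e^{-s}}{s\Delta(s)},\qquad
\Delta(s)=A(s)+B(s)e^{-s},
\end{equation}
with $N=B(0)$ or $N=B$. The first is the solution of \cite{M1}, where $y,\dots,y^{(m-1)}$ are required to be continuous. The second retains the impulses produced by differentiating the setpoint.

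The quantities to be compared are
\[
\|y\|_n=\operatorname*{ess\,sup}_{n-1<t<n}|y(t)|,\qquad
\|G_n\|=\sum_{k,p,i}|G_{n,k,p,i}| .
\]
We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive constants for all large $n$. The comparison, made in the next section, depends on collisions between roots of $A+zB$ for complex $z$. That such collisions limit the convergence of a series is an old idea, found in Kato's exceptional points \cite{Ka} and in Briggs's criterion for absolute instability \cite{Br}.

\section{Main results}

Put
\[
w(s)=-\frac{B(s)}{A(s)},\qquad d=|w(\infty)| .
\]
Then $w$ is a rational map of degree $m$ of the Riemann sphere, with poles at $\mathcal R$. At a zero of $\Delta$ neither $A$ nor $B$ vanishes, and $w(s)=e^s$. The following lemma, proved in Appendix~\ref{app:res}, expresses all the coefficients as residues.

\begin{lemma}
The Laplace transform $\hat y$ of a response exists and extends meromorphically to $\mathbb C$, with poles among the zeros of $\Delta$. After discarding finitely many steps and renumbering, there are meromorphic functions $W_1,\dots,W_q$ on $\mathbb C$ such that, for all $n\ge1$,
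\begin{equation}\label{eq:res}
e^{r_p\theta}\sum_iG_{n,k,p,i}\,\theta^i
=\Res_{s=r_p}\;w(s)^{n-1}W_k(s)e^{s\theta}.
\end{equation}
Outside $\mathcal R$, each $W_k$ has the same poles as $\hat y$. For a step response nothing is discarded and $W_1=Ne^{-s}/(s\Delta)$.
\end{lemma}

Let $\mathcal P$ consist of the poles of $\hat y$ and the point $\infty$, and let
\[
\varrho=\sup_{s\in\mathcal P}|w(s)| .
\]
For a step response every zero of $\Delta$ is a pole of $\hat y$. In that case $\varrho=e^{\alpha}$, where $\alpha=\sup\{\operatorname{Re}s:\Delta(s)=0\}$, because for $d>0$ there is a chain of zeros whose real parts tend to $\log d$ \cite[Ch.~12]{BC}.

\subsection{The rate of a group of terms}
For a nonempty set $S\subset\mathcal R$, let $y^S$ be obtained from \eqref{eq:form} by keeping only the terms with $r_p\in S$. Call the points of $\mathcal P\cup(\mathcal R\setminus S)$ \emph{obstacles}, and define
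\begin{equation}\label{eq:pass}
\Lambda(S)=\sup_{\gamma}\,\min_{s\in\gamma}|w(s)| ,
\end{equation}
where $\gamma$ runs over the paths on the sphere from a point of $S$ to an obstacle. Thus $\Lambda(S)$ is the level to which one must descend on the graph of $|w|$ to reach an obstacle. It is finite, since every such path crosses a fixed small circle around its starting point.

\begin{theorem}\label{th:group}
For every response and every nonempty $S\subset\mathcal R$,
\[
\limsup_{n\to\infty}\|y^S\|_n^{1/n}=\Lambda(S).
\]
If $\Lambda(S)>d$, then $\|y^S\|_n\asymp n^{\beta}\Lambda(S)^n$ for some rational $\beta$. For $S=\{r_p\}$ both statements also hold, with the same $\beta$, for $\sum_{k,i}|G_{n,k,p,i}|$.
\end{theorem}

\begin{proof}
The pieces with $W_k\equiv0$ contribute nothing, and at least one $W_k$ is not identically zero. It suffices to treat each such $k$ separately. Write $W=W_k$, $\Lambda=\Lambda(S)$ and
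\[
u_n(\theta)=\sum_{r\in S}\Res_{s=r}\,w^{n-1}We^{s\theta}.
\]
Let $X$ be the Banach space of bounded holomorphic functions on $|\theta|<2$, and let $X_k=C[\tau_{k-1},\tau_k]$. Clearly $\|u_n\|_{X_k}\le\|u_n\|_X$. If $S=\{r_p\}$, Cauchy's inequalities show that $\sum_i|G_{n,k,p,i}|$ lies between constant multiples of these two norms. So we prove upper bounds in $X$ and lower bounds in $X_k$.

For $\lambda>0$, let $U_\lambda$ be the union of the components of $\{|w|>\lambda\}$, taken on the sphere, that meet $S$. The function $z=1/w(s)$ maps each component properly onto the disc $|z|<1/\lambda$. By \eqref{eq:pass}, $U_\lambda$ contains an obstacle if and only if $\lambda<\Lambda$.

\smallskip
(1) \emph{Upper bound.} Let $\lambda\ge\Lambda$ be positive. Then $\infty\notin U_\lambda$, and $W$ is holomorphic on $U_\lambda\setminus S$. Define
\begin{equation}\label{eq:F}
F(z)=\sum_{s\in U_\lambda,\ w(s)=1/z}H(s)e^{s\theta},\qquad H=-\frac{W}{w'} .
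\end{equation}
Near any $z_0$ with $0<|z_0|<1/\lambda$, this equals
\[
\frac1{2\pi i}\oint\frac{W(s)e^{s\theta}}{1/z-w(s)}\,ds,
\]
taken over fixed small circles around the preimages of $z_0$ in $U_\lambda$. Hence $F$ is an $X$-valued holomorphic function on $0<|z|<1/\lambda$, critical values included. The substitution $z=1/w(s)$ in the residues defining $u_n$ gives, for small $\varepsilon$,
\[
u_n=\frac1{2\pi i}\oint_{|z|=\varepsilon}z^{-n-1}F(z)\,dz .
\]
So the $u_n$ are Laurent coefficients of $F$, and $\limsup\|u_n\|_X^{1/n}\le\Lambda$.

\smallskip
(2) \emph{Lower bound.} Suppose that $\|u_n\|_{X_k}=O(\lambda^n)$ with $0<\lambda<\Lambda$. Then $F$ extends to an $X_k$-valued holomorphic function on $0<|z|<1/\lambda$. We show that $U_\lambda$ contains no obstacle, which is a contradiction.

Remove from this punctured disc the critical values of $1/w$ and the point $1/w(\infty)$, and call the remaining domain $V$. For small $z$,
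\[
F(z)=\sum_{s\in\Sigma}H(s)e^{s\theta},
\]
where $\Sigma$ is the set of preimages of $z$ that are close to $S$. This identity continues meromorphically along every path in $V$. At a generic $z$, the function $H$ is finite and nonzero at all preimages. Since distinct exponentials are linearly independent in $X_k$, the value $F(z)$ then determines $\Sigma$. As $F$ is single valued, $\Sigma$ is invariant under continuation around every loop in $V$.

Each component of $U_\lambda$ meets $\Sigma$ and remains connected when finitely many points are removed. Therefore $\Sigma$ consists of \emph{all} the preimages in $U_\lambda$, and \eqref{eq:F} holds on $V$ for the present $\lambda$. Letting $z\to0$, we see that $U_\lambda$ contains no point of $\mathcal R\setminus S$. Appendix~\ref{app:inf} shows that it does not contain $\infty$.

Finally, suppose that $U_\lambda$ contains a pole $s_0$ of $\hat y$, hence of $W$. Integration over a small circle around $1/w(s_0)$ gives
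\[
0=\frac1{2\pi i}\oint z^{-2}F(z)\,dz
=\sum_{s_1\in U_\lambda,\ w(s_1)=w(s_0)}\ \Res_{s=s_1}W(s)e^{s\theta}.
\]
The right side is an exponential polynomial in which $e^{s_0\theta}$ has a nonzero polynomial coefficient. This is impossible.

\smallskip
(3) \emph{Exact order.} Let $\Lambda>d$ and take $\lambda=\Lambda$ in \eqref{eq:F}. The set $\{|w|\ge\Lambda\}$ is compact in $\mathbb C$, so it contains finitely many poles of $W$. Hence $F$ continues across the circle $|z|=1/\Lambda$ except at finitely many points $z_j$. At $z_j$ it has a convergent Puiseux expansion in powers of $1-z/z_j$, with finitely many negative exponents. The coefficients of this expansion are exponential polynomials in $\theta$ whose exponents $s$ satisfy $w(s)=1/z_j$.

By (2), some power that is not a nonnegative integer occurs with a nonzero coefficient. Let $a$ be the least such power over all $j$, and let $\Phi_j$ be its coefficient at $z_j$. Darboux's theorem says that, with finitely many singularities of this type on the circle of convergence, the asymptotics of the coefficients are obtained term by term \cite[Ch.~VI]{FS}. Its proof by Cauchy integrals applies unchanged to $X$-valued functions. The principal part of $F$ at $0$ is holomorphic for $z\neq0$ and plays no role. Thus, in $X$,
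\begin{equation}\label{eq:darboux}
u_n=\frac{n^{-a-1}}{\Gamma(-a)}\Bigl(\sum_jz_j^{-n}\Phi_j+o(\Lambda^n)\Bigr).
\end{equation}
The nonzero $\Phi_j$ have disjoint sets of exponents, so they are linearly independent in $X_k$. Both norms of $\sum_jz_j^{-n}\Phi_j$ are therefore $\asymp\Lambda^n$, and the claim follows with $\beta=-a-1$.
\end{proof}

\subsection{The rate of the coefficients}
Assume now, as in \cite{M1}, that the roots of $A$ are simple. Let $\kappa$ be the largest modulus of a critical value of $w$ on the sphere, with $\kappa=0$ if $m=1$. Equivalently, $1/\kappa$ is the least $|z|$, $z\in\mathbb C$, for which $A+zB$ has a multiple root. Here a fall in degree by two or more counts as a multiple root at infinity. So $1/\kappa$ is the modulus of the nearest complex breakaway gain of the root locus \emph{without} delay.

\begin{theorem}\label{th:coef}
If the roots of $A$ are simple, every response satisfies
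\begin{equation}\label{eq:rates}
\limsup_{n\to\infty}\|y\|_n^{1/n}=\varrho,\qquad
\limsup_{n\to\infty}\|G_n\|^{1/n}=\max(\varrho,\kappa).
\end{equation}
If $\kappa>\varrho$, then $\|G_n\|\asymp n^\beta\kappa^n$ with $\beta$ rational. For a step response $\beta=-1/\mu$, where $\mu\ge2$ is the largest local degree of $w$ on $\{|w|=\kappa\}$.

In particular, for a step response with $\alpha<0$, the coefficients tend to zero if $\kappa\le1$, and $\|G_n\|\to\infty$ if $\kappa>1$.
\end{theorem}

\begin{proof}
Every component of $\{|w|>\lambda\}$ is mapped by $1/w$ onto a disc around $0$, and so contains a root of $A$. This gives $\Lambda(\mathcal R)=\varrho$, which is the first formula.

Next, $\max_p\Lambda(\{r_p\})\le\lambda$ holds exactly when $\varrho\le\lambda$ and each component contains only one root. Since the roots are simple, the latter means that $1/w$ has degree one on each component. A connected unbranched covering of a disc has degree one, so this is equivalent to $\kappa\le\lambda$. Thus $\max_p\Lambda(\{r_p\})=\max(\varrho,\kappa)$. Theorem~\ref{th:group} gives the second formula and, since $\varrho\ge d$, the two-sided estimate.

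For a step response with $\kappa>\varrho$, the function $W=Ne^{-s}/(s\Delta)$ is finite and nonzero on $\{|w|=\kappa\}$. For $S=\{r_p\}$ and $\lambda=\kappa$, the sum \eqref{eq:F} has the single term $-We^{s\theta}/w'$. At a boundary point of local degree $\nu$ its expansion begins with the power $-(\nu-1)/\nu$. Every point with $|w|=\kappa$ lies on the boundary of some component, because $w$ is an open map. The largest contribution to \eqref{eq:darboux}, over all $p$, thus has $a=1/\mu-1$.
\end{proof}

The number $\kappa$ does not depend on the initial condition or on the setpoint history, so no choice of these that produces a response avoids it. When $\kappa>\varrho$, multiplying the coefficients of a suitable root by $1+\varepsilon$ changes the $n$th step by at least $|\varepsilon|(\kappa/\varrho')^{n}\|y\|_n$, for any fixed $\varrho'>\varrho$ and all large $n$. The number of digits lost in the worst case therefore grows at least linearly with $n$.

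This loss is caused by the separation into open-loop exponentials. To see it, let $y_n(\theta)$ be the $n$th step of a step response and fix $\lambda>\varrho$. Transforming $A(D)y_n=-B(D)y_{n-1}$ gives $\hat y_n=w\hat y_{n-1}+A^{-1}\sum_{h<m}c_{n,h}s^h$. The $c_{n,h}$ are fixed linear combinations of derivatives of $y_n$ and $y_{n-1}$ at $0$, so they are $O(\lambda^n)$ by part (1) above. Starting from $\hat y_1=(A/s)/A$, we obtain the usual variation of constants form
\begin{equation}\label{eq:voc}
y_n=\sum_{j<n}\sum_{h<m}c_{n-j,h}\,\psi_{j,h},\qquad
\psi_{j,h}(\theta)=\frac1{2\pi i}\oint_{|s|=R}\frac{s^hw^je^{s\theta}}{A}\,ds ,
\end{equation}
with $R$ large. Since $\lambda>d$, we have $\psi_{j,h}=O(\lambda^j)$ on $[0,1]$. The moduli of the terms of \eqref{eq:voc} thus add up to $O(n\lambda^n)$.

\subsection{Limits that hold for every controller}
Feedback can make the response decay quickly. Its effect on the coefficients is limited, whatever the order of the loop.

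\begin{theorem}\label{th:limit}
Consider a step response, and let $r$ be a simple root of $A$.
\begin{enumerate}
\item[(a)] $\Lambda(\{r\})\ge e^{\operatorname{Re}r}/16$.
\item[(b)] If $r$ is real and $A$ has a real root $r'<r$, then $\Lambda(\{r\})\ge e^{r'}$.
\end{enumerate}
In particular, if the integrator root $0$ is simple, then $\limsup\|G_n\|^{1/n}$ is at least $1/16$, and at least $e^{-1/T}$ whenever $-1/T<0$ is a root of $A$.
\end{theorem}

\begin{proof}
Let $\lambda\ge\Lambda(\{r\})$ be positive. The component $U_\lambda$ containing $r$ has no obstacle, so $1/w$ has degree one on it. Its inverse $\phi$ is holomorphic on $|z|<1/\lambda$, with $\phi(0)=r$. Put
\[
g(z)=ze^{\phi(z)} .
\]
This function vanishes only at $0$, and $g'(0)=e^r$. It omits the value $1$. Otherwise $s=\phi(z)$ would satisfy $w(s)=e^s$, and would be a zero of $\Delta$ in $U_\lambda$.

We use the theorem of Hurwitz, with the sharp constant due to Carath\'eodory \cite[Ch.~VI]{Ne}: a holomorphic function $g$ on $|z|<R$ whose only zero is a simple zero at $0$ takes every value of modulus less than $R|g'(0)|/16$. It gives $|e^r|/(16\lambda)\le1$, which proves (a).

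In case (b), $\phi$ is real on $[0,1/\lambda)$. It never equals $r'$, so it stays above $r'$. If $\lambda<e^{r'}$, the point $e^{-r'}$ lies in this interval and $g(e^{-r'})>1$. Since $g(0)=0$, the value $1$ is taken, a contradiction.
\end{proof}

So if the integrator root is simple and the tuning makes the loop faster than a stable real pole of the plant, without cancelling that pole, the coefficients necessarily have a larger rate than the response.

\subsection{Several delays}\label{sec:several}
Let $A$ be monic of degree $m\ge1$ with simple roots $r_p$. Let $\deg B_j<m$, and let $L_1,\dots,L_J$ be arbitrary positive delays. Put
\[
P(s,\zeta)=A(s)+\sum_{j=1}^JB_j(s)e^{-L_j\zeta},\qquad \Delta(\zeta)=P(\zeta,\zeta),
\]
and let $\mathcal D(\zeta)$ be the discriminant of $P$ with respect to $s$. Let $x$ be the impulse response, defined by $\hat x=1/\Delta$. Between consecutive sums of delays, the method of steps gives $x=\sum_px_p$, where $x_p$ is $e^{r_pt}$ times a polynomial.

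\begin{theorem}\label{th:several}
Under these assumptions,
\[
\limsup_{t\to\infty}\frac1t\log\max_p|x_p(t)|
=\sup\{\operatorname{Re}\zeta:\ \Delta(\zeta)\mathcal D(\zeta)=0\}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:several}, rests on the identity $\prod_p\hat x_p=\pm1/(\Delta\mathcal D)$. The discriminant thus acts as a second characteristic function, which affects the separate terms but not their sum.

\section{Examples}

\subsection{Example no.1}
Take a first-order plant with time constant $T>0$ and unit gain. Then $A=s(1+Ts)$ and $B=K_ds^2+K_ps+K_i$, assumed coprime. The critical values of $w$ are the $v$ for which $B+vA$ has zero discriminant. Hence $\kappa$ is the largest modulus of a root of
\begin{equation}\label{eq:quad}
(v+K_p)^2=4K_i(Tv+K_d).
\end{equation}

\begin{itemize}
\item[a)] \emph{PI control.} For $K_d=0$ the product of the roots is $K_p^2$. So $\kappa\ge|K_p|$, and the coefficients are unbounded whenever $|K_p|>1$. If $K_p>K_iT>0$, the roots are conjugate and $\kappa=K_p$.

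\item[b)] \emph{Sharpness of Theorem~\ref{th:limit}(b) for $T\ge1$.} Take $K_d=0$ and $K_i=e^{-1/T}/T$, and let $K_p$ decrease to $e^{-1/T}$. Then $\kappa=K_p\to e^{-1/T}$, and $\Delta$ tends to $(1+Ts)(s+K_ie^{-s})$. With $\xi=s+1/T$, the second factor vanishes when $T\xi=1-e^{-\xi}$. This is impossible for $\operatorname{Re}\xi>0$, where $|1-e^{-\xi}|<|\xi|$. The zeros of $\Delta$ with $\operatorname{Re}s\ge-1/T$ stay in a bounded set, so $\limsup\alpha\le-1/T$. The infimum of the coefficient rate over PI tunings is therefore exactly $e^{-1/T}$.

\item[c)] \emph{Ziegler--Nichols tuning.} The open-loop rule \cite{ZN} gives $K_p=1.2T$ and $K_i=K_d=0.6T$, so $B=0.6T(s+1)^2$. Let $T>1$. For $0<\omega\le2$ the argument of \eqref{eq:loop} at $i\omega$ is
\[
-\pi/2-\arctan T\omega+(2\arctan\omega-\omega)\in(-\pi,\pi),
\]
since the bracket lies in $(0,\pi)$. For $\omega\ge2$ its modulus is less than $0.6(1+\omega^{-2})\le3/4$. The Nyquist curve avoids $(-\infty,-1]$ and $d=0.6$, so $\alpha<0$. But \eqref{eq:quad} gives
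\[
\kappa=2.4\,T(T-1).
\]
For every $T\ge1.32$ this exceeds $1$, and the step responses have $\|G_n\|\asymp\kappa^n/\sqrt n$.
\end{itemize}

In case c) with $T=10$, we have $\kappa=216=w(c)$ at the critical point $c=-1/19$. Take $N=B(0)=6$ and $r_1=0$. The recursions of \cite{M1} give $G_{n,1,1,0}=1,\ 61,\ 9451$ for $n=1,2,3$. As $z$ increases to $1/\kappa$, the root starting at $0$ decreases to $c$, and $w'\sim\sqrt{2\kappa w''(c)(1-\kappa z)}$. Hence \eqref{eq:darboux} yields
\[
G_{n,1,1,0}\sim\frac{-W_1(c)\,\kappa^n}{\sqrt{2\pi n\,\kappa\,w''(c)}}
=\frac{114}{216-e^{-1/19}}\cdot\frac{216^{\,n-1}}{\sqrt{\pi n}} .
\]
Asymptotically, each further delay interval costs more than two decimal digits, although the response tends to zero.

\subsection{Example no.2}
We use the following result of \cite{BMN}: if $\deg B=\deg A=m$ and $\Delta$ has a real zero $s_0$ of multiplicity $2m+1$, then $\alpha=s_0$.

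For PI control of a pure delay, with $A=s$ and $B=e^{-2}(s+4)$, there is a triple zero at $-2$ and $\kappa=0$. The coefficient rate is $e^{-2}$. The constant $1/16$ in Theorem~\ref{th:limit} therefore cannot be replaced by a number larger than $e^{-2}\approx1/7.4$.

The response itself does not obey the bound $1/16$. Let $Q(\xi)=120-60\xi+12\xi^2-\xi^3$, and let $a\approx4.644$ be its real root. Take $A(s)=Q(s+a)$ and $B(s)=-e^{-a}Q(-s-a)$. Since $Q(-\xi)/Q(\xi)$ is the $[3/3]$ Pad\'e approximant of $e^\xi$, the function $\Delta$ has a zero of multiplicity $7$ at $-a$. The step response has rate $e^{-a}<1/100$, while its coefficients have rate at least $1/16$.

\section{Conclusion}
Stability of the loop does not control the coefficients of the explicit response. For simple open-loop poles and no pole-zero cancellation, their rate is $\max(\varrho,\kappa)$, and $\kappa$ can be computed algebraically before the first step is taken. When $\kappa>\varrho$, the terms should be grouped as indicated by \eqref{eq:pass}, or left unseparated as in \eqref{eq:voc}. We have not analysed how rounding errors accumulate inside the recursions, and we have not determined the best constant in Theorem~\ref{th:limit}(a), which lies between $1/16$ and $e^{-2}$.

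\appendix

\section{Residue formula for the steps}\label{app:res}
Translate $y$ by an integer so that the homogeneous equation holds for $t>1$, and set $y=0$ for $t<0$. The distribution $A(D)y(t)+B(D)y(t-1)$ is then supported in $[0,1]$. It consists of a piecewise exponential polynomial with exponents in $\mathcal R$, and of derivatives of order less than $m$ of Dirac masses at the $\tau_l$. Its Laplace transform is therefore an entire function of the form
\[
E(s)=\sum_{l=0}^q\chi_l(s)e^{-\tau_ls},
\]
where each $\chi_l$ is rational, has its finite poles in $\mathcal R$, and is $O(|s|^{m-1})$ at infinity.

Let $v_{j,l}$ be the inverse transform of the strictly proper function $w^j\chi_l/A$. It vanishes for $t<0$, and for $t>0$ it is the sum over $\mathcal R$ of the residues of $w^j\chi_le^{st}/A$. We have
\begin{equation}\label{eq:series}
y(t)=\sum_{j\ge0}\sum_{l=0}^qv_{j,l}(t-j-\tau_l).
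\end{equation}
Indeed, the sum is locally finite, and applying the left side of \eqref{eq:dde} to it gives, by telescoping, the distribution with transform $E$. The difference of the two sides of \eqref{eq:series} thus solves the homogeneous equation on the whole line and vanishes for $t<0$. By the method of steps it is zero.

Let $t=n-1+\theta$ with $\tau_{k-1}<\theta<\tau_k$. The terms present in \eqref{eq:series} are those with $j\le n-2$, and those with $j=n-1$ and $l<k$. Put $E_k=\sum_{l<k}\chi_le^{-\tau_ls}$ and note that $A(1-we^{-s})=\Delta$. The part of $y$ with exponent $r_p$ is the residue at $r_p$ of
\[
\frac{e^{st}}A\Bigl(E\sum_{j=0}^{n-2}(we^{-s})^j+E_k\,(we^{-s})^{n-1}\Bigr)
=\frac{Ee^{st}}\Delta+w^{n-1}e^{s\theta}\Bigl(\frac{E_k}A-\frac E\Delta\Bigr).
\]
The first term on the right is regular at $r_p$, since $\Delta(r_p)\ne0$. This proves \eqref{eq:res} with $W_k=E_k/A-E/\Delta$.

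By \eqref{eq:res}, $y$ grows at most exponentially. So $\hat y$ exists and equals $E/\Delta$, and $W_k+\hat y=E_k/A$ is holomorphic outside $\mathcal R$. Undoing the translation multiplies $\hat y$ by an exponential and adds an entire function, which does not change its poles.

The step responses are given by \eqref{eq:series} with the polynomials $\chi_0=A/s$ and $\chi_1=(B-N)/s$. For them $W_1=1/s-\hat y=Ne^{-s}/(s\Delta)$.

\section{The point at infinity}\label{app:inf}
We complete part (2) of the proof of Theorem~\ref{th:group}, using Prony's method for recovering the exponents of an exponential sum. There $F$ is holomorphic on $0<|z|<1/\lambda$, and on $V$ it is given by \eqref{eq:F}, with $\nu$ terms, say.

Fix a generic point $z_*\in V$. Choose $\delta>0$ so small that the points $\theta_j=\tau_{k-1}+j\delta$, $0\le j<2\nu$, lie in $[\tau_{k-1},\tau_k]$, and that the numbers $\xi_s=e^{\delta s}$ are distinct for the $\nu$ preimages of $z_*$. The functions
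\[
M_j(z)=F(z)(\theta_j)=\sum_sH(s)e^{s\theta_0}\xi_s^{\,j}
\]
are holomorphic on the punctured disc. Write $\prod_s(\xi-\xi_s)=\sum_{i=0}^{\nu}c_i(z)\xi^i$, with $c_\nu=1$. Then
\[
\sum_{i=0}^{\nu}c_iM_{i+j}=0,\qquad 0\le j<\nu .
\]
The determinant of this system for $c_0,\dots,c_{\nu-1}$ is $\prod_sH(s)e^{s\theta_0}$ times the square of the Vandermonde determinant of the $\xi_s$. It is nonzero at $z_*$. By Cramer's rule the $c_i$ are meromorphic on the whole punctured disc.

Suppose that $\infty\in U_\lambda$. Then $z_\infty=1/w(\infty)$ lies in the punctured disc. Large positive $s$ belong to $U_\lambda$ and satisfy $|1/w(s)-z_\infty|\ge c\,s^{-m}$ for some $c>0$. Hence the $c_i(1/w(s))$ grow at most like a power of $s$. But $e^{\delta s}$ is a root of the monic polynomial above, so $e^{\delta s}\le1+\max_i|c_i(1/w(s))|$. This is a contradiction.

\section{Proof of Theorem~\ref{th:several}}\label{app:several}
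Let $\eta$ run over the distinct sums of delays, including $0$. There are $O(1+t^J)$ of them in $[0,t]$. The geometric series gives $1/P(s,\zeta)=\sum_\eta R_\eta(s)e^{-\eta\zeta}$, where the $R_\eta$ are strictly proper rational functions with poles at the $r_p$. The method of steps gives
\[
x_p(t)=\sum_{\eta<t}\Res_{s=r_p}R_\eta(s)e^{s(t-\eta)} .
\]
For large $\operatorname{Re}\zeta$ the series converges absolutely and uniformly on a small circle around $r_p$. This circle encloses exactly one root $s_p=s_p(\zeta)$ of $P(\cdot,\zeta)$. Transforming term by term, we get
\begin{equation}\label{eq:xp}
\hat x_p(\zeta)=\frac1{2\pi i}\oint\frac{ds}{P(s,\zeta)(\zeta-s)}
=\frac1{(\zeta-s_p)\prod_{l\ne p}(s_p-s_l)} .
\end{equation}
Since $\prod_p(\zeta-s_p)=\Delta(\zeta)$, it follows that
\[
\Delta(\zeta)\,\mathcal D(\zeta)\prod_p\hat x_p(\zeta)=\pm1 .
\]
If every $x_p$ is $O(e^{\sigma t})$, this identity persists on $\operatorname{Re}\zeta>\sigma$, so $\Delta\mathcal D$ has no zeros there. This proves one inequality.

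Conversely, let $\sigma$ exceed the supremum in the theorem. We claim that $|\mathcal D|$ is bounded below on $\operatorname{Re}\zeta\ge\sigma$. As $\operatorname{Re}\zeta\to\infty$, the exponential sum $\mathcal D$ tends uniformly to the nonzero discriminant of $A$. So if the claim failed, $\mathcal D$ would tend to zero along a sequence whose real parts converge to some $\sigma'\ge\sigma$. A subsequence of the corresponding vertical translates of $\mathcal D$ would converge locally uniformly to a nonzero exponential sum vanishing at $\sigma'$. By Rouch\'e's theorem, $\mathcal D$ would have zeros with real parts arbitrarily close to $\sigma'$, contrary to the choice of $\sigma$.

The roots $s_p$ therefore continue holomorphically to this half-plane. They are bounded there, because $P$ is monic with bounded coefficients, and so their differences are bounded below. Fix $p$ and rewrite \eqref{eq:xp} as
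\[
\hat x_p(\zeta)=\sum_{h<m}\pi_h(\zeta)\frac{\zeta^h}{\Delta(\zeta)},
\qquad\text{where}\quad
\sum_{h<m}\pi_h(\zeta)s^h=\prod_{l\ne p}\frac{s-s_l}{s_p-s_l}.
\]
Each $\pi_h$ is bounded and holomorphic on $\operatorname{Re}\zeta\ge\sigma$. For large $\operatorname{Re}\zeta$ it is a convergent power series in the $e^{-L_j\zeta}$, hence an absolutely convergent series $\sum_\eta c_{h,\eta}e^{-\eta\zeta}$. The number $c_{h,\eta}$ is the mean of $\pi_h(\zeta)e^{\eta\zeta}$ along a vertical line. By Cauchy's theorem the line can be moved to $\operatorname{Re}\zeta=\sigma$, which gives $c_{h,\eta}=O(e^{\sigma\eta})$. Away from the break points,
\[
x_p(t)=\sum_{h<m}\sum_{\eta<t}c_{h,\eta}\,x^{(h)}(t-\eta).
\]
For a retarded equation, $x^{(h)}(t)=O(e^{\sigma t})$ for $h<m$ whenever $\sigma$ exceeds the real parts of all zeros of $\Delta$ \cite[Ch.~7]{HV}. Hence $x_p(t)=O(t^Je^{\sigma t})$ as $t\to\infty$, which proves the other inequality.

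\end{document}
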